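# Inference of Sparse Stochastic Automata with Smoothed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give algorithms that infer a stochastic finite-state environment (a POMDP) from one random walk, with no reset and no teacher, when the number of outputs is a constant independent of the number of states. The transitions may be chosen adversarially, provided that each state has at most $d$ predecessors and $d$ successors, and that the transitions of probability at least $c$ form a strongly connected graph. The sensor must have more than $128d^4$ outputs, and its probabilities must be randomly perturbed by a constant amount, however small. Fix these constants and the numbers of actions and outputs. We obtain a model that is accurate for every policy, in time polynomial in the number of states, the hitting time of the walk, the prediction horizon and the inverse error. If some action has a well-conditioned transition matrix, we also recover the hidden transition and output probabilities. Without the perturbation, this class contains the noisy parity problem. The main tool is a signed analogue of a homing sequence. We also show that one output bit suffices to model randomly labeled permutation automata, with a fixed number of actions, under a small constant rate of sensor noise and doubly stochastic action noise.

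## 1. Introduction

Consider a robot in a large building. Its wheels slip, more on some floors than on others. Its sensor returns one of a few readings, and each reading says very little about where the robot is. Nobody carries it back to the entrance or corrects its guesses. Can it build a model of the building in a reasonable amount of time?

Rivest and Schapire (1993) answered this question for deterministic environments. They replaced the missing reset by a *homing sequence*, whose outputs reveal the state in which it ends. Their general algorithm needs counterexamples, while their algorithms for permutation automata do not. They closed by asking for methods that handle randomness and uncertainty.

Later work handled noisy sensors with exact motion (Dean *et al.*, 1995; Ron and Rubinfeld, 1997), and noisy motion with recognizable landmarks (Basye *et al.*, 1997). Freund *et al.* (1997) showed that random walks suffice to predict a deterministic automaton with an arbitrary graph and random labels. With stochastic motion there is a computational obstacle: even with one action and bounded degree, an environment can encode parity with noise (Kearns *et al.*, 1994; Mossel and Roch, 2006).

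Spectral methods avoid this obstacle by assuming that the states have robustly independent output distributions (Mossel and Roch, 2006; Hsu *et al.*, 2012). This requires as many outputs as states. With fewer outputs, one can assume the same of short sequences of outputs. Conditions of this kind underlie much of the subsequent theory (for example, Liu *et al.*, 2022; Shaw *et al.*, 2026). The difficulty is to show that they hold. Generic hidden Markov models satisfy the required rank conditions (Allman *et al.*, 2009; Huang *et al.*, 2016), but rank alone does not bound the amount of data needed.

Two earlier results are closest to ours, and both concern sparse hidden Markov models.

- Sharan *et al.* (2017) assume well-conditioned transitions, little probability on short cycles, and random output distributions of small support. The cycle condition excludes a robot that often stays put or steps back.
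- Bhaskara *et al.* (2019) use smoothed outputs, in the sense of Spielman and Teng (2004), together with well-conditioned transitions. Their polynomial-time guarantee requires an output dimension that grows as a power of the number of states.

Without such assumptions, counting short strings predicts the next output to average error $\varepsilon$, but takes time exponential in $1/\varepsilon$ (Sharan *et al.*, 2018).

We show that bounded degree and a smoothed sensor with constantly many outputs are enough, as long as transitions of constant probability connect the states. The graph may have any cycles, the transition matrices may be singular, and the sensor may carry far less information per step than the motion destroys. To our knowledge, this is the first polynomial guarantee for this class, even for hidden Markov models.

Our replacement for a homing sequence is a *homing test*. It assigns positive and negative weights to short stretches of experience, so that in expectation the contributions of all final states but one cancel. The robot may never know where it is. Its weighted statistics nevertheless behave as though it had been reset to a chosen state.

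We obtain three main results.

1. Sparse environments with smoothed sensors and more than $128d^4$ outputs have homing tests of logarithmic length and polynomial weight. They can therefore be modeled in time polynomial in their size and hitting time (Theorems 3 and 6).
2. If one action is well conditioned, their hidden parameters can be recovered as well (Theorem 7).
3. For randomly labeled permutation automata with small constant noise, doubly stochastic on the actions, one output bit suffices to obtain a model (Theorem 8).

## 2. Stochastic Environments and Their Models

### 2.1. Environments

An *environment* consists of:

- a set $Q$ of $n\ge2$ states, a set $B$ of $k$ actions, and a set $Y$ of $s$ outputs;
- a stochastic $n\times n$ matrix $T_b$ for each action $b$;
- a *sensor* $O$, which gives a distribution $O(q,\cdot)$ on $Y$ for each state $q$.

In state $q$, the robot sees a fresh output drawn from $O(q,\cdot)$. It then chooses an action $b$ and moves according to $T_b(q,\cdot)$. Write $D_y$ for the diagonal matrix with entries $O(q,y)$, $e_q$ for a coordinate vector, and $\mathbf 1$ for an all-ones vector.

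A *random walk* chooses its actions uniformly. Its transition matrix is $T=\frac1k\sum_bT_b$, which we assume irreducible, with stationary distribution $\pi$. The *hitting time* $H$ is the largest expected number of steps needed to reach one state from another, or to return to a state. By Kac's formula, $\pi(q)\ge1/H$.

An *edge* is a pair $(p,q)$ with $T(p,q)>0$, loops included. For $d\ge2$, the environment is *$(d,c)$-sparse* if all in-degrees and out-degrees are at most $d$, and the edges with $T(p,q)\ge c$ form a strongly connected graph.

The hitting time can be exponential in $n$. If the environment is $(d,c)$-sparse and $T$ is doubly stochastic, however, then $H\le n^2/c$. Indeed, the mean return time to $q$ is $n$, so $T(q,p)\ge c$ implies that $q$ is reached from $p$ in expected time at most $n/c$. Adding these bounds along a path gives the claim.

### 2.2. Smoothed Sensors

Reserve one output $y_0$ to absorb normalization. A random sensor is *$\sigma$-smooth* if each entry $O(q,y)$ with $y\ne y_0$ has conditional density at most $1/\sigma$, given all the other such entries. The transitions are fixed before the sensor is drawn.

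For example, take any sensor and multiply it by $1-\eta$. Add independent uniform numbers from $[0,\eta/s]$ to the entries with $y\ne y_0$, and give the remaining probability to $y_0$. Each output distribution moves by at most $\eta$ in total variation, and the result is $(\eta/s)$-smooth.

### 2.3. Models

For a *trace* $x=y_1b_1\cdots y_jb_j$, let
$$p(x)=\pi D_{y_1}T_{b_1}\cdots D_{y_j}T_{b_j}\mathbf 1 .$$
A *policy* chooses each $b_i$ as a function of $y_1,\dots,y_i$. On the traces consistent with a policy, $p$ is the distribution that the policy produces from $\pi$.

A polynomial-time computable function $\hat p$ is an *$(\varepsilon,h)$-perfect model* if, for every policy and every $j\le h$,
$$\sum_x|\hat p(x)-p(x)|\le\varepsilon,$$
where $x$ ranges over the consistent traces of length $j$. Thus the model must also be accurate for behavior quite unlike the walk from which it was learned. We do not require its values to be nonnegative. We will see in Section 5 that the robot can bring its state distribution close to $\pi$ by walking for a random time.

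The learner starts in an arbitrary state and is given $n$ and bounds on the other parameters. We take $\varepsilon,\delta\in(0,1)$. We count arithmetic operations, and treat singular value and eigenvalue decompositions as polynomial-time primitives. Unmarked norms are Euclidean or spectral.

## 3. Homing Tests

A *window* of length $L$ is a string $\omega=y_1b_1y_2\cdots b_{L-1}y_L$. There are $W=s^Lk^{L-1}$ windows. The $(p,q)$ entry of
$$M_\omega=k^{-(L-1)}D_{y_1}T_{b_1}D_{y_2}\cdots T_{b_{L-1}}D_{y_L}$$
is the probability that a random walk from $p$ produces $\omega$ and ends in $q$. Define the *future matrix* and the *past matrix* by
$$F(q,\omega)=(M_\omega\mathbf 1)(q),\qquad P(\omega,q)=(\pi M_\omega)(q).$$

A *test* is a real function $f$ on windows. Its *weight* is $\max_\omega|f(\omega)|$. It is

- a *distinguishing test* for $q$ if $Ff=e_q$;
- a *homing test* for $q$ if $f^{\top}P=e_q^{\top}$.

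As with distinguishing and homing sequences, the first notion concerns the initial state and the second concerns the final state. An environment is *$(L,K)$-testable* if every state has tests of both kinds, of length $L$ and weight at most $K$, where $K\ge1$.

One construction yields both kinds. A *filter* for a path $z_1,\dots,z_L$ is a test satisfying
$$\sum_\omega f(\omega)M_\omega=e_{z_1}e_{z_L}^{\top}.\tag{1}$$
Multiplying by $\mathbf 1$ shows that $f$ is a distinguishing test for $z_1$. Multiplying by $\pi$ shows that $f/\pi(z_1)$ is a homing test for $z_L$.

The number of outputs must grow with the degree if such tests are always to exist. If $d$ states have identical transition probabilities, their rows of $F$ span at most $s$ dimensions. Hence $\lg d$ bits of output are necessary in general. We show next that $4\lg d+8$ bits suffice.

## 4. Constructing Tests for Sparse Environments

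Throughout this section the environment is $(d,c)$-sparse, the sensor is $\sigma$-smooth, $s>128d^4$, and $L=\lceil\log_dn\rceil$.

Consider the graph of edges with probability at least $c$. Fewer than $d^{L-1}<n$ states lie within distance $L-2$ of a given state, in either direction. Every state is therefore the first state of a simple path with $L$ states in this graph, and the last state of another. Fix one such path $z_1,\dots,z_L$.

We will construct a function of the outputs whose expectation is exactly zero along every other walk of the same length. The natural plan is to choose this function without looking at the output probabilities of the $z_t$. Their randomness would then make its expectation along the chosen path nonzero. But the other walks can visit the same states at different times, so the function must depend on those probabilities.

We resolve this by dividing the outputs into groups and reading only one group at each time. A walk that visits $z_u$ at the wrong time will usually be examined on the wrong group.

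### 4.1. Assigning Outputs to Times

Choose $32d^2$ disjoint groups of $4d^2$ outputs each, none containing $y_0$. A *schedule* $\chi$ assigns a group $\chi(t)$ to each time $t\le L$.

A *rival at time $t$* is a state $p\ne z_t$ for which $(p,z_{t+1})$ or $(z_{t-1},p)$ is an edge. Out-of-range indices are ignored. There are at most $2d$ rivals at each time.

An *impostor* is a walk $p_1,\dots,p_L$ with $p_t\ne z_t$ for every $t$. Any walk other than the chosen path either is an impostor or, at some time $t$, occupies a rival at time $t$. To see this, look at a time of disagreement adjacent to a time of agreement.

Time $t$ is *exposed* for an impostor $p$ if $p_t=z_u$ for some $u$ with $\chi(u)=\chi(t)$. Let $a(p)$ be the number of times that are not exposed.

**Lemma 1.** *There is a schedule such that*

1. *$\chi(u)\ne\chi(t)$ whenever $z_u$ is a rival at time $t$, and*
2. *$\sum_p(2d^2)^{-a(p)}<1$, where the sum is over all impostors.*

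*Proof.* Because the path is simple, each $z_u$ is a rival at no more than $2d$ times. Condition 1 thus puts each time in conflict with at most $4d$ others. Choose $\chi(1),\chi(2),\dots$ in order, each uniformly among the groups not assigned to an earlier conflicting time. Condition 1 holds, and there are always at least $16d^2$ choices.

Fix an impostor $p$ and a set $I$ of times. If all of $I$ can be exposed, then for each $t\in I$ we have $p_t=z_{u(t)}$ with $u(t)\ne t$. Consider the graph formed by the edges $\{t,u(t)\}$. It has at least $|I|$ vertices, and none is isolated. So at least $|I|/2$ vertices are not the earliest in their component, and each of them must repeat the group assigned to that earliest vertex. Therefore
$$\Pr[\text{all times in }I\text{ are exposed}]\le(16d^2)^{-|I|/2}=(4d)^{-|I|}.$$
Summing over the possible sets of exposed times gives
$$\mathbf E\,(2d^2)^{-a(p)}\le\Big(\frac1{4d}+\frac1{2d^2}\Big)^L\le(2d)^{-L}.$$

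At most $L^2d^{L-1}$ impostors visit a state of the path: choose the time and place of one visit, and extend in both directions. Their expected contribution is at most $L^22^{-L}/d\le9/16$.

The remaining impostors have $a(p)=L$, and there are at most $nd^{L-1}\le d^{2L-1}$ of them. They contribute at most $2^{-L}/d\le1/4$. The expected sum is less than 1, so some schedule satisfies both conditions. ∎

### 4.2. Canceling the Other Walks

Fix this schedule. Call the entries $O(z_t,y)$ with $y\in\chi(t)$ *live*, and call all other entries with $y\ne y_0$ *frozen*. Condition on the frozen entries.

Let $v_t(q)$ be the restriction of $O(q,\cdot)$ to the group $\chi(t)$. By condition 1, the vector $v_t(q)$ is frozen for every rival $q$ at time $t$. Let $U_t$ be the orthogonal complement of these vectors. Then
$$\dim U_t\ge4d^2-2d\ge2d^2 .$$

We seek a nonzero tensor $\tau\in U_1\otimes\cdots\otimes U_L$. For an impostor $p$, the vector $v_t(p_t)$ is frozen at each unexposed time. We require that contracting $\tau$ with these vectors, at the unexposed times, give the zero tensor on the exposed times. The number of linear equations imposed by $p$ is at most
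$$\prod_{t\text{ exposed}}\dim U_t\ \le\ (2d^2)^{-a(p)}\prod_{t=1}^L\dim U_t .$$
By condition 2, there are fewer equations than unknowns. Choose a nonzero solution by a fixed rule, such as Gaussian elimination, and scale it so that its largest entry has absolute value 1.

The tensor $\tau$ depends only on the frozen entries. Whatever the live entries are,
$$\langle\tau,\ v_1(p_1)\otimes\cdots\otimes v_L(p_L)\rangle=0\tag{2}$$
for every walk $p$ other than $z$. For impostors this follows from the equations just imposed. For walks through a rival it follows from the definition of $U_t$.

### 4.3. Bounding the Weight

It remains to show that
$$\phi=\langle\tau,\ v_1(z_1)\otimes\cdots\otimes v_L(z_L)\rangle$$
is not too small. Estimates of this kind are standard in the smoothed analysis of tensors (Bhaskara *et al.*, 2014; Anari *et al.*, 2018). We prove the version we need.

**Lemma 2.** *Let $X_1,\dots,X_m\in[0,1]$, and suppose that each has conditional density at most $1/\sigma$ given the others. Let $\phi$ be a polynomial of degree at most one in each variable, with some coefficient of absolute value 1. Then for every $\beta>0$,*
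$$\Pr\big[\,|\phi|<\beta^2(\sigma/16)^m\,\big]\le\beta .$$

*Proof.* Note that $\sigma\le1$. For one such variable and $b\neq0$, placing all its density around the zero of $a+bX$ gives
$$\mathbf E|a+bX|^{-1/2}\le\sqrt{8/(\sigma|b|)}.$$
If $|b|\le|a|/2$, we also have $|a+bX|\ge|a|/2$. In either case,
$$\mathbf E|a+bX|^{-1/2}\le4\big(\sigma\max(|a|,|b|)\big)^{-1/2}.$$

Write $\phi=\phi_0+X_m\phi_1$. One of $\phi_0,\phi_1$ has a coefficient of absolute value 1. Conditioning on the other variables and using induction, we get $\mathbf E|\phi|^{-1/2}\le(16/\sigma)^{m/2}$. Markov's inequality completes the proof. ∎

**Theorem 3.** *Let the environment be $(d,c)$-sparse, with a $\sigma$-smooth sensor and $s>128d^4$ outputs. With probability at least $1-\delta$, it is $(L,K)$-testable for*
$$L=\lceil\log_dn\rceil,\qquad K=H\Big(\frac{2n}{\delta}\Big)^2\Big(\frac{16}{c\sigma}\Big)^L .$$

*Proof.* For the fixed path, choose $y_1,\dots,y_L$ with $|\tau(y_1,\dots,y_L)|=1$. Condition also on all live entries except the $L$ numbers $O(z_t,y_t)$. As a polynomial in those numbers, $\phi$ has degree at most one in each, and their product has coefficient $\pm1$. By Lemma 2,
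$$|\phi|\ge(\delta/2n)^2(\sigma/16)^L$$
except with probability $\delta/2n$.

Regard $\tau$ as a function on windows that ignores the actions, and that vanishes unless each $y_t$ belongs to $\chi(t)$. Expand $\sum_\omega\tau(\omega)M_\omega$ as a sum over walks. By (2), only the chosen path contributes. Thus
$$f=\frac{\tau}{\phi\,\prod_{t<L}T(z_t,z_{t+1})}$$
satisfies (1) and has weight at most $K/H$.

Apply this to one path starting at each state and one ending at each state. A union bound over the $2n$ paths, together with $\pi(z_1)\ge1/H$, proves the theorem. ∎

The proof also covers a sensor made of $32d^2r$ bits, where $r=\lceil\lg(4d^2)\rceil$. Suppose that the bits are independent given the state, and that each bias has conditional density at most $1/\sigma$ given all the other biases. Divide the bits into groups of $r$, and let $v_t(q)$ list the expectations of the $2^r$ products of bits in group $\chi(t)$. Then $\phi$ has degree at most one in each of $rL$ live biases. The theorem follows with $16/\sigma$ replaced by $(32/\sigma)^r$.

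## 5. A Test-Based Inference Algorithm

The tests just constructed depend on the unknown environment. The learner does not need to find them, since their existence is enough to make a spectral algorithm stable.

We use the linear representation of Jaeger (2000) and Littman *et al.* (2001), estimated in the manner of Hsu *et al.* (2012) and Boots *et al.* (2011). We give a full analysis because our transition matrices may be singular and our data come from one walk.

### 5.1. Using One Walk in Place of Independent Trials

**Lemma 4.** *Fix a window of length $\ell$. From any initial state, its frequency over $N$ consecutive starting times of a random walk differs from its stationary probability by at most $(\sqrt{2\ell}+3H)/\sqrt N$ in root mean square.*

*Proof.* Let $q_t$ be the state at time $t$, let $I_t$ indicate that the window starts then, and let $g(q)$ be its probability from $q$. The variables $I_t-g(q_t)$ have mean zero and absolute value at most 1. They are orthogonal at distance $\ell$ or more, so their sum has second moment at most $2\ell N$.

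Put $\bar g=g-\pi g$, and fix a state $q^*$. Let $u(q)$ be the expected sum of $\bar g$ along a walk from $q$, stopped just before its first arrival at $q^*$ at a positive time. Then $|u|\le H$. The cycle formula for $\pi$ gives $u(q^*)=0$, and hence $u=\bar g+Tu$. Consequently
$$\sum_{t=1}^N\bar g(q_t)=\sum_{t=1}^N\big(u(q_{t+1})-Tu(q_t)\big)+u(q_1)-u(q_{N+1}).$$
The sum on the right is a martingale of variance at most $H^2N$, and the remaining terms total at most $2H$ in absolute value. The triangle inequality finishes the proof. ∎

The last identity also applies when $g$ is the indicator of a set of states. Taking expectations shows that the state at a uniformly chosen time in $\{1,\dots,N\}$ is within $2H/N$ of $\pi$ in total variation.

### 5.2. Building the Model

Define tables $R$ and $R_{ya}$, with rows $(\omega,b)$ and columns $\omega'$, by
$$R[(\omega,b),\omega']=(PT_bF)(\omega,\omega'),$$
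$$R_{ya}[(\omega,b),\omega']=(PT_bD_yT_aF)(\omega,\omega').$$
Their entries are $k$ times the stationary probability of $\omega b\omega'$, and $k^2$ times that of $\omega bya\omega'$, respectively. By Lemma 4 and Markov's inequality, all the tables can be estimated to spectral error $\xi$, with probability $1-\delta$, from a walk of length polynomial in $k,s,W,L,H,1/\xi$ and $1/\delta$.

```
Input:  access to the environment; L, K, H, ε, h, δ
Output: an (ε,h)-perfect model
1  Γ ← nK²W;  θ ← ε/(12Γ³sh)
2  from one random walk, estimate R and every R_ya to error θ²
3  discard the singular values of R̂ below θ, and let R̂† be
   the pseudoinverse of what remains
4  Π ← R̂†R̂;  α̂ ← (1/k)·1ᵀR̂;  Â_ya ← R̂†R̂_ya
5  output p̂(y₁b₁…y_j b_j) = α̂ Â_{y₁b₁} ⋯ Â_{y_j b_j} Π 1
```
**Fig. 1.** A test-based inference algorithm.

**Theorem 5.** *In any $(L,K)$-testable environment, the algorithm of Fig. 1 outputs an $(\varepsilon,h)$-perfect model with probability at least $1-\delta$. Its running time and number of actions are polynomial in $n,k,s,W,L,K,H,h,1/\varepsilon$ and $1/\delta$.*

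*Proof.* Arrange the tests in matrices $F^-$ and $P^-$, with entries at most $K$ in absolute value, such that $FF^-=I$ and $P^-P=I$. Set
$$A_{ya}=F^-D_yT_aF,\qquad\alpha=\pi F=\tfrac1k\mathbf 1^{\top}R.$$
Then $p(x)=\alpha A_{y_1b_1}\cdots A_{y_jb_j}\mathbf 1$.

We use two factorizations. First, $R_{ya}=RA_{ya}$. Second, $A_{ya}=C_{ya}R$, where $C_{ya}$ selects the rows belonging to action $a$ and multiplies them by $F^-D_yP^-$. Both $A_{ya}$ and $C_{ya}$ have norm at most $\Gamma$.

Suppose that line 2 succeeds. The matrix $\Pi$ is the orthogonal projection onto the retained right singular vectors, so
$$\|R(I-\Pi)\|\le\theta+\theta^2\le2\theta .$$
The first factorization gives $\|\hat R_{ya}-\hat RA_{ya}\|\le2\Gamma\theta^2$. Since $\|\hat R^\dagger\|\le1/\theta$ and $\Pi\hat R^\dagger=\hat R^\dagger$,
$$\hat A_{ya}=\Pi(A_{ya}+E_{ya}),\qquad\|E_{ya}\|\le2\Gamma\theta .$$

Put $\tilde A_{ya}=(A_{ya}+E_{ya})\Pi$ and $\tilde\alpha=\hat\alpha\Pi$. Regrouping the factors in line 5 gives
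$$\hat p(x)=\tilde\alpha\tilde A_{y_1b_1}\cdots\tilde A_{y_jb_j}\mathbf 1.$$
The second factorization gives $\|\tilde A_{ya}-A_{ya}\|\le4\Gamma\theta$. Also, $\|\tilde\alpha-\alpha\|\le2\Gamma\theta$. With $\zeta=4\Gamma^2\theta$, we therefore have
$$\|\tilde\alpha-\alpha\|_1\le\zeta,\qquad\|v(\tilde A_{ya}-A_{ya})\|_1\le\zeta\|v\|_1\tag{3}$$
for every row vector $v$.

These errors accumulate only linearly. Abbreviate $A_{y_ib_i}$ to $A_i$. For any policy, summing over its traces of any fixed length gives
$$\sum_x\|vA_1\cdots A_j\|_1\le\Gamma\|v\|_1 .\tag{4}$$
For $j\ge1$, this holds because the product is $(vF^-)D_{y_1}T_{b_1}\cdots D_{y_j}T_{b_j}F$. The factors after $vF^-$ are nonnegative, and they preserve total mass when summed over traces. For $v=\alpha$, the sum in (4) equals 1.

Fix a policy, and let
$$\Delta_j=\sum_x\|\tilde\alpha\tilde A_1\cdots\tilde A_j-\alpha A_1\cdots A_j\|_1 .$$
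The difference inside the norm equals
$$(\tilde\alpha-\alpha)A_1\cdots A_j+\sum_{i=1}^j\tilde\alpha\tilde A_1\cdots\tilde A_{i-1}(\tilde A_i-A_i)A_{i+1}\cdots A_j .$$
By (3) and (4),
$$\Delta_j\le\Gamma\zeta+\Gamma s\zeta\sum_{i=1}^j(1+\Delta_{i-1}).$$
Induction gives $\Delta_j\le3\Gamma s\zeta h=\varepsilon$ for all $j\le h$. This bounds the error of the model. ∎

Combining Theorems 3 and 5, each with failure probability $\delta/2$, proves our main result.

**Theorem 6.** *Let the environment be $(d,c)$-sparse, with a $\sigma$-smooth sensor and $s>128d^4$ outputs. With probability at least $1-\delta$ over the sensor and one random walk, the algorithm of Fig. 1 outputs an $(\varepsilon,h)$-perfect model. Its running time and number of actions are polynomial in*
$$\Big(\frac{ks}{c\sigma}\Big)^{\lceil\log_dn\rceil},\quad H,\quad h,\quad1/\varepsilon,\quad1/\delta .$$

The first quantity is polynomial in $n$ when $k,s,c,\sigma$ are constants. It remains polynomial when $d\le n$ grows and $k,s,1/c,1/\sigma$ are polynomial in $d$. If these four quantities are merely polynomial in $n$, it is $n^{O(\log n)}$.

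## 6. A State-Based Inference Algorithm

A robot may want a map as well as predictions. This requires a further assumption. Suppose, for instance, that two parallel states are always entered in the same proportions and have identical exits. Then only a mixture of their output distributions can be observed.

It suffices that one known action $a_0$ have a transition matrix with least singular value at least $\kappa>0$. For example, suppose that an action performs a fixed permutation, possibly the identity, with probability at least $1-\eta$ from every state, where $\eta<1/2$. Then $\|vT_{a_0}\|_1\ge(1-2\eta)\|v\|_1$, so we may take $\kappa=(1-2\eta)/\sqrt n$.

Call the sensor *$\Delta$-separated* if, for a known set $Y^*\subseteq Y$, the probabilities $O(q,Y^*)$ differ pairwise by at least $\Delta$. A $\sigma$-smooth sensor is $(\sigma\delta/n^2)$-separated with probability at least $1-\delta$. To see this, take a single output other than $y_0$ and apply a union bound over pairs of states.

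The recovery step is the eigenvector method of Chang (1996) and Mossel and Roch (2006).

**Theorem 7.** *Suppose that an environment is $(L,K)$-testable, its sensor is $\Delta$-separated, and $T_{a_0}$ has least singular value at least $\kappa$. Then all entries of $O$ and of every $T_b$ can be recovered to error $\varepsilon$, up to a renaming of the states, from one random walk with probability at least $1-\delta$. The time is polynomial in $n,k,s,W,L,K,H,1/\kappa,1/\Delta,1/\varepsilon$ and $1/\delta$.*

*In particular, under the hypotheses of Theorem 6, only the assumption on $T_{a_0}$ need be added.*

*Proof.* Call a quantity *moderate* if it is bounded by a fixed polynomial in the listed parameters. Estimate the tables to error $\xi$, where $1/\xi$ is a sufficiently large moderate quantity.

Let $R^0=PT_{a_0}F$ and $R^0_{ya}$ be the blocks of rows belonging to $a_0$. Since $T_{a_0}=P^-R^0F^-$, the $n$th singular value of $R^0$ is at least $\kappa/\Gamma$. Let $U$ and $V$ contain the first $n$ left and right singular vectors of its estimate. Define
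$$X=U^{\top}PT_{a_0},\qquad Z=FV.$$
The least singular value of $XZ=U^{\top}R^0V$ is at least $\kappa/\Gamma-2\xi$. Since $\|X\|,\|Z\|\le\sqrt n$, both inverses have moderate norm.

The learner knows each of the following to within a moderate multiple of $\xi$:
$$G=U^{\top}R^0V=XZ,\qquad G_{ya}=U^{\top}R^0_{ya}V=XD_yT_aZ,$$
$$G_a=\sum_yG_{ya}=XT_aZ,\qquad u=U^{\top}R^0\mathbf 1=X\mathbf 1 .$$
The inverses of $G$ and $G_{a_0}$ have moderate norm. The same accuracy statement therefore holds for
$$XD_yX^{-1}=G_{ya_0}G_{a_0}^{-1},\qquad XT_aX^{-1}=G_aG^{-1}.\tag{5}$$

The matrix $\sum_{y\in Y^*}XD_yX^{-1}$ has eigenvalues $O(q,Y^*)$ and spectral projections $E_q=Xe_qe_q^{\top}X^{-1}$. On the circle of radius $\Delta/2$ about any of these eigenvalues, its resolvent has norm at most $2\|X\|\|X^{-1}\|/\Delta$. By the resolvent identity and Cauchy's formula, its estimate has exactly one eigenvalue in each circle. Moreover, the corresponding projection is within a moderate multiple of $\xi$ of $E_q$.

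Finally, $E_qu=Xe_q$. We thus recover the columns of $X$, in some order and with their correct scale. Substituting in (5) yields every $D_y$ and $T_a$ to within a moderate multiple of $\xi$, which we make smaller than $\varepsilon$. ∎

If all nonzero transition probabilities exceed $2\varepsilon$, rounding recovers the graph of every action exactly.

## 7. Permutation Environments with a One-Bit Sensor

In Section 4, rivals were canceled using extra outputs. In a permutation environment, we can cancel them using signed combinations of actions. This resembles probabilistic error cancellation (Temme *et al.*, 2017), although here the noise is unknown and varies from state to state.

Start with a strongly connected automaton in which each action $b$ is a permutation $p\mapsto pb$. Give it labels $\gamma:Q\to\{0,1\}$. An *$\eta$-noisy version* behaves as follows.

- When the robot requests $a$ in state $p$, action $b$ is performed with probability $C_p(a,b)$. Each $C_p$ is doubly stochastic, with diagonal entries at least $1-\eta$. The robot does not see which action was performed.
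- The sensor returns one bit, and $O(q,\gamma(q))\ge1-\eta$.

The walk matrix $T$ is then the average of the permutation matrices. Thus $\pi$ is uniform and $H\le kn^2$.

**Theorem 8.** *For each fixed $k$ there are $\eta>0$ and $n_0$ with the following property. Take any strongly connected permutation automaton with $k$ actions and $n\ge n_0$ states. For all but a $1/n$ fraction of its labelings, every $\eta$-noisy version is $(O(\log n),n^{O(1)})$-testable.*

*Consequently, an $(\varepsilon,h)$-perfect model can be inferred with probability $1-\delta$, from one random walk, in time polynomial in $n,h,1/\varepsilon$ and $1/\delta$. If the sensor is also $\Delta$-separated, the automaton and its labels can be recovered exactly, with a further polynomial dependence on $1/\Delta$.*

*Proof.* Put $\lambda=(3/4)^{1/(8k)}$. Choose $\rho>0$ such that
$$(1+\rho)^2\le1/\lambda,\qquad\rho\le(1-\lambda)^2/4 .$$
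Let $\eta=\rho/(4k^2)$ and $L=\lceil8\ln n/\ln(1/\lambda)\rceil$. For large $n$ we have $L\le kn$.

Fix a state $q$. Take consecutive states $z_1=q,z_2,\dots,z_L$ of an Euler tour, with $z_{t+1}=z_tb_t$. No state occurs more than $k$ times.

*Correcting the actions.* For a given $t$, let $p_b$ be the $b$-predecessor of $z_{t+1}$. The $k\times k$ matrix with entries $C_{p_b}(a,b)$ differs from the identity by at most $\eta$ in each entry. Since $k\eta\le1/2$, there is a vector $\nu_t$ with $\|\nu_t-e_{b_t}\|_1\le2k\eta$ such that
$$\sum_a\nu_t(a)C_{p_b}(a,b)=[b=b_t]\qquad\text{for every }b.$$
Set $S_t=\sum_a\nu_t(a)T_a$, and let $A_t$ be the permutation matrix of $b_t$. Since $\|\nu_tC_p-e_{b_t}\|_1\le4k\eta$ for every $p$, we have
$$S_te_{z_{t+1}}=e_{z_t},\qquad|S_t|\le A_t+\rho T\quad\text{entrywise}.\tag{6}$$
The first property says that, under these signed transitions, no walk can join the path.

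Let $\Phi_t=D_{\gamma(z_t)}/O(z_t,\gamma(z_t))$. Its entry at $z_t$ is 1. Its entry at any $p$ is at most $(1+\rho)\psi_t(p)$, where $\psi_t(p)$ is 1 if $\gamma(p)=\gamma(z_t)$ and $1/2$ otherwise. For $\ell\le L$, the vector
$$g_\ell=\Phi_1S_1\Phi_2\cdots S_{\ell-1}\Phi_\ell\mathbf 1$$
equals $Ff$ for a test of weight at most $(4k)^L$.

Expand $g_\ell$ as a sum over walks, and bound each factor using (6) and $(1+\rho)\psi_t$. Let $v(\ell)$ be the resulting bound for walks that differ from $z_t$ at every time $t\le\ell$. Let $w(u,\ell)$ be the bound for the parts of walks that leave $z_u$ and differ from $z_t$ at times $u+1,\dots,\ell$. Then
$$\sum_{p\ne q}|g_\ell(p)|\le v(\ell),\qquad|g_\ell(q)-1|\le\sum_{u<\ell}w(u,\ell).$$
These bounds depend on the labels but not on the noise.

*Using the random labels.* For any set $I$ of times and any states $p_t\ne z_t$,
$$\mathbf E\prod_{t\in I}\psi_t(p_t)\le\lambda^{4|I|}.\tag{7}$$
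Indeed, the edges $\{z_t,p_t\}$ cover at least $|I|/k$ states, and so contain a forest with at least $|I|/(2k)$ edges. The factors on a forest are independent, each with mean $3/4$.

It follows that $\mathbf Ev(\ell)\le n\lambda^{3\ell}$. Except with probability $4nL\lambda^L$, we therefore have $v(\ell)\le1/4$ for all $\ell>L/2$.

Call $\ell$ *bad* if $\sum_{u<\ell}w(u,\ell)>1/2$. In that case $w(\ell-j,\ell)\ge c_0\lambda^j$ for some $j\ge1$, where $c_0=(1-\lambda)/2$. Suppose that every $\ell>L/2$ is bad. Working backward from $L$, we obtain disjoint consecutive intervals of lengths $j_1,\dots,j_r$, of total length at least $L/2$, whose $w$-values have product at least $\prod_ic_0\lambda^{j_i}$.

For fixed lengths, (7) bounds the expectation of that product by $\prod_i\rho\lambda^{3j_i}$. By Markov's inequality and a union bound over the lengths, the probability that all these times are bad is at most
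$$\lambda^{L/2}\sum_{r\ge1}\Big(\frac\rho{c_0}\sum_{j\ge1}\lambda^j\Big)^r\le\lambda^{L/2}.$$
Thus, except with probability $\lambda^{L/2}+4nL\lambda^L$, some $g_\ell$ satisfies
$$g_\ell(q)\ge1/2,\qquad\sum_{p\ne q}|g_\ell(p)|\le1/4 .$$

*Completing the tests.* Take one such vector for each $q$ as the columns of a matrix. By diagonal dominance, each column of its inverse has $\ell_1$ norm at most 4. The corresponding combinations of tests are exact distinguishing tests of weight at most $4(4k)^L$.

For homing tests, follow the Euler tour backward from $q$, so that $z_{t+1}b_t=z_t$. Choose $\nu_t$ with $\nu_tC_{z_{t+1}}=e_{b_t}$, and put $S_t=\sum_a\nu_t(a)T_a^{\top}$. Then (6) holds with $A_t$ and $T$ transposed. These matrices are still stochastic, so the same argument applies. Now $g_\ell^{\top}/n=f^{\top}P$ for a test on the last $\ell$ outputs of the window and the actions between them. We obtain homing tests of weight at most $4n(4k)^L$.

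The total failure probability is at most $2n(\lambda^{L/2}+4nL\lambda^L)$, which is at most $1/n$ for large $n$. Theorems 5 and 7 give the remaining claims. For exact recovery, round each recovered probability to 0 or 1. ∎

## 8. Conclusions and Open Questions

Homing has a useful counterpart when both motion and sensing are random. For sparse dynamics and a smoothed sensor with more than $128d^4$ outputs, signed statistics of short windows isolate each hidden state. One random walk then yields a model for every policy, in time polynomial in the size and hitting time of the environment. With a well-conditioned action, it also yields the map.

The exponents are large, and we make no claim of practicality. Three questions remain open.

First, do $O(d)$ outputs suffice in Theorem 3? Distinguishing tests can require $d$ outputs, but prediction alone might be possible with two outputs in every sparse smoothed environment. Theorem 8 gives a one-bit result only for randomly labeled, slightly noisy permutation automata.

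Second, can the bound on in-degree be removed when only predictions are required?

Third, our robot does not steer. Some environments have exponential hitting time although a robot with a partial map could explore them quickly. Can homing tests be combined with deliberate exploration, or with counterexamples, to remove the dependence on $H$?
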